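# Radius of convergence of the perturbative reconstruction of a normal covariance spectrum from a spherically truncated counterpart

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palombi and Toti recover the eigenvalues of a normal covariance matrix from their spherically truncated counterparts by expanding around a degenerate spectrum. They compute four orders and leave convergence open. We control all orders. An elementary formula bounds the radius of convergence from above and determines it up to an absolute factor. Beyond a fixed dimension the formula is accurate to within 3% for all spectra and truncation radii. In those dimensions it is exact whenever the mean square deviation of the truncated eigenvalues is at most 0.96 times the largest square deviation, and 0.96 cannot be replaced by 1. The series diverges on an open part of the domain of the problem. We modify it so that it converges geometrically on the whole domain, at a rate controlled by the condition number alone.

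## 1 Introduction

Gaussian integrals over balls and ellipsoids have been studied since the work of Ruben [1] and Tallis [2]. Here we consider an inverse problem posed by Palombi, Toti and Filippini [3]. Let $X\sim\mathcal N_v(0,\Sigma)$, with $v\ge2$. Conditioning on $|X|^2\le\rho$ preserves the eigenvectors of the covariance matrix, so we may take $\Sigma=\operatorname{diag}(\lambda)$. The task is to recover $\lambda$ from $\rho$ and
$$\mu_k=(\tau_\rho\cdot\lambda)_k=\mathbb E\big[X_k^2\,\big|\,|X|^2\le\rho\big],\qquad k=1,\dots,v.\tag{1.1}$$
Ref. [3] does this by a fixed point iteration, whose convergence rests on inequalities of Mukerjee and Ong [4]. Each step requires new $v$-dimensional integrals.

In ref. [5], Palombi and Toti developed a perturbative alternative. One chooses a *splitting*, that is, an analytic path $\mu(\epsilon)$ with equal components at $\epsilon=0$ and with $\mu(1)=\mu$. One then expands
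$$\lambda(\epsilon)=\tau_\rho^{-1}\cdot\mu(\epsilon)=\sum_{n\ge0}\lambda^{(n)}\epsilon^n,\qquad \lambda^{(0)}=(\tilde\lambda,\dots,\tilde\lambda),\tag{1.2}$$
and sets $\epsilon=1$. Their main result is that the coefficients solve successive linear systems, which involve only $\chi^2$ distribution functions at the point $\rho/\tilde\lambda$. They give these systems up to the fourth order for the linear splitting
$$\mu_k(\epsilon)=\bar\mu+\epsilon\delta_k,\qquad \bar\mu=\frac1v\sum_{k=1}^v\mu_k,\qquad\delta_k=\mu_k-\bar\mu .\tag{1.3}$$
They expect rapid convergence when $\mu_{\max}/\mu_{\min}$ is moderate, but prove no convergence criterion or error bound.

To describe our results, we set
$$\mu_0=\frac12\Big(\rho-\sum_{k=1}^v\mu_k\Big),\qquad\Delta=\max_k|\delta_k|,\qquad\sigma^2=\frac1v\sum_{k=1}^v\delta_k^2\le\Delta^2 .$$
The expansion along eq. (1.3) is defined when $0<\bar\mu<\rho/(v+2)$, or equivalently $0<\bar\mu<\mu_0$. We assume $\Delta>0$. Let $R$ be the radius of convergence of the vector series (1.2) for this splitting, and let
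$$R_*=\frac{\min\{\bar\mu,\ \mu_0-\bar\mu\}}{\Delta}.\tag{1.4}$$
We prove the following, with absolute constants $c_0>0$ and $v_0$.

*i)* In every dimension, $c_0R_*\le R\le R_*$.

*ii)* For $v\ge v_0$ we have $R\ge0.97R_*$, and $R=R_*$ whenever $\sigma^2\le0.96\,\Delta^2$. In every even dimension there are spectra with $\sigma=\Delta$ and $R<R_*$.

*iii)* Every coefficient has an elementary large-$v$ approximation, and the truncation error has a bound uniform in $v$ and $\rho$.

*iv)* With another splitting, the series converges geometrically for every $\mu$ in the range of $\tau_\rho$, at a rate controlled by $\lambda_{\max}/\lambda_{\min}$ alone.

We have not evaluated $c_0$, $v_0$ or the other absolute constants.

The truncated law is a marginal of a Bingham distribution in $\mathbb R^{v+2}$, and we borrow several tools from that subject. The Laplace inversion formula and its saddle point appear in Kume and Wood [6], and differential relations for the normalizing constant in Sei and Kume [7]. Bagyan and Richards [8] give high-dimensional expansions for the forward problem. Wu, Zhang and Zhang [9] describe the inverse moment map near the boundary of its real domain, in any fixed dimension. Power [10] bounds the density of a Gaussian quadratic form at its mean from below, and we need a similar estimate in sect. 3.

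To our knowledge, none of these works treats convergence of the inverse series, which depends on complex singularities. The closest precedent is the inverse Langevin function, whose complex branch points reduce the radius from 1 to about 0.905 [11]. Inversion with estimates uniform in the number of variables is also familiar from virial expansions [12].

The paper is organized as follows. Sect. 2 collects the basic identities and proves $R\le R_*$. In sect. 3 we continue the reconstruction to complex spectra, uniformly in $v$. In sect. 4 we enlarge the region of continuation for large $v$. The main theorems are proved in sects. 5 and 6, and sect. 7 concludes. App. A treats the Mills ratio and App. B the exceptional spectra.

## 2 Building blocks

We write $c,C$ for positive constants that may change from line to line. They are absolute unless otherwise stated.

Put $r=\rho/2$, $b_0=1$ and $b_1=\dots=b_v=1/2$. Under the truncated law, the variables $Y_k=X_k^2/2$ and $Y_0=r-\sum_{k\ge1}Y_k$ have density proportional to
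$$\prod_{k=0}^v y_k^{b_k-1}e^{-a_ky_k}\quad\text{on}\quad\Big\{y_k>0,\ \sum_{k=0}^v y_k=r\Big\},\tag{2.1}$$
for any $a$ with $a_k-a_0=1/\lambda_k$, $k\ge1$. Moreover $\mathbb EY_k=b_k\mu_k$ for $k=0,\dots,v$.

Eq. (2.1) defines a law for every real $a$. With $P$ a Dirichlet vector of parameters $b_k$, we introduce the entire function
$$Z(r,a)=\mathbb E\exp\Big(-r\sum_{k=0}^va_kP_k\Big).$$
Writing $\partial_k=\partial/\partial a_k$, we set $m_k=-\partial_kZ/(b_kZ)$ and, for $k\ge1$, $m_{0k}=\partial_0\partial_kZ/(b_kZ)$. These quantities do not change when a constant is added to all the $a_k$, and $\sum b_km_k=r$. For $r>0$ and real $a$ they are positive, since $b_km_k=\mathbb EY_k$ and $b_km_{0k}=\mathbb E[Y_0Y_k]$.

Let $\mathcal C_\omega$ be the upward contour formed by the rays $\arg t=\pm\omega$. Laplace inversion gives
$$\frac{r^{v/2}\,Z(r,a)}{\Gamma(1+v/2)}=\frac1{2\pi i}\int_{\mathcal C_\omega}e^{rt}\prod_{k=0}^v(a_k+t)^{-b_k}\,dt .\tag{2.2}$$
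This holds with $\omega=\pi/2$ when $r>0$ and $\operatorname{Re}a_k>0$. By deformation and analytic continuation, it holds with $\omega=5\pi/8$ when $|\arg r|<\pi/8$ and $|\arg a_k|<3\pi/8$. Other values of $a$ are covered by translating the contour to the right.

We let $\langle F\rangle$ denote the integral (2.2) with a factor $F(t)$ inserted, divided by the integral without it. Thus
$$m_k=\Big\langle\frac1{a_k+t}\Big\rangle,\qquad m_{0k}=\Big\langle\frac1{(a_0+t)(a_k+t)}\Big\rangle,\qquad m_0-m_k=(a_k-a_0)\,m_{0k}.\tag{2.3}$$
For real parameters, repeated differentiation gives, with rising factorials $(b)_n$,
$$\mathbb E\prod_kY_k^{n_k}=\prod_k(b_k)_{n_k}\,\Big\langle\prod_k(a_k+t)^{-n_k}\Big\rangle .\tag{2.4}$$

Our first proposition separates the real poles of $\tau_\rho^{-1}$ from a positive factor. It includes the description of the domain conjectured in refs. [3, 5].

**Proposition 2.1.** *Let $\mu_0,\dots,\mu_v>0$ and $r=\sum b_k\mu_k$. The equations $m_k=\mu_k$, $k=0,\dots,v$, have a real solution $a$, unique up to a common shift. The functions*
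$$h_k(\mu_0,\dots,\mu_v)=\frac{m_{0k}}{m_0m_k},\qquad k=1,\dots,v,$$
*are positive, real analytic and homogeneous of degree zero. The domain of $\tau_\rho^{-1}$ is $\mathcal D=\{\mu:\ 0<\mu_k<\mu_0,\ k=1,\dots,v\}$, and on it*
$$\lambda_k=\frac{\mu_0\mu_k}{\mu_0-\mu_k}\,h_k .\tag{2.5}$$

*Proof.* The mean map of a minimal regular exponential family is a bijection onto the interior of the convex support [13, Theorem 3.6]. Here the statistic is $(Y_1,\dots,Y_v)$, the parameters $a_0-a_k$ range over $\mathbb R^v$, and the support is a simplex. The Jacobian is a nonsingular covariance matrix, so the inverse is analytic. Homogeneity follows by scaling. By eq. (2.3), $1/\mu_k-1/\mu_0=(a_k-a_0)h_k$. Hence $a_k-a_0>0$ exactly when $\mu_k<\mu_0$, and eq. (2.5) follows. ∎

**Proposition 2.2.** *We always have $R\le R_*$.*

*Proof.* Note that $\mu_0$ is constant along eq. (1.3). The vector $a(\epsilon)=(0,1/\lambda_1(\epsilon),\dots,1/\lambda_v(\epsilon))$ is holomorphic in $|\epsilon|<R$ outside a discrete set $E$, and real for real $\epsilon$. The equations $\partial_kZ+b_k\mu_k(\epsilon)Z=0$ hold near zero, hence everywhere outside $E$. For real $\epsilon\notin E$ they give $\mu_k(\epsilon)=m_k>0$. Therefore $R\le\bar\mu/\Delta$.

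It follows that $h_k$ is positive and analytic along the path for $-R<\epsilon<R$. The identity $(\mu_0-\mu_k)\lambda_k=\mu_0\mu_kh_k$ persists on this interval, so $\mu_k(\epsilon)\ne\mu_0$ there. Thus $R\le(\mu_0-\bar\mu)/\Delta$. ∎

## 3 Complex spectra in arbitrary dimension

Lower bounds on $R$ require a holomorphic extension of $h_k$. In this section indices run from $0$ to $v$. Fix positive numbers $z_k\le z_0$ with $\sum b_kz_k^2=1$. Then $z_k\le1$ and $\sum z_k^2\le2$. For complex $x$ with $\|x\|_\infty<1/4$, put
$$\zeta_k=z_k(1+x_k),\qquad a_k=1/\zeta_k,\qquad r=\sum b_k\zeta_k .$$
This places a saddle point of eq. (2.2) at $t=0$. With $\phi(w)=w-\log(1+w)$, we define
$$\Phi(t)=\sum b_k\phi(t\zeta_k),\qquad g_k=\frac1{1+t\zeta_k},\qquad I[F]=\frac1{2\pi i}\int_{\mathcal C_{5\pi/8}}e^{\Phi}F\,dt .$$
Then
$$\langle F\rangle=\frac{I[F]}{I[1]},\qquad m_k=\zeta_k\langle g_k\rangle,\qquad h_k=\frac{\langle g_0g_k\rangle}{\langle g_0\rangle\langle g_k\rangle}\quad(k\ge1).\tag{3.1}$$

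If $t\in\mathcal C_{5\pi/8}$ and $|\arg\zeta|\le\pi/10$, then $w=t\zeta=\varrho e^{i\psi}$ has $21\pi/40\le|\psi|\le29\pi/40$. Both $\cos\psi$ and $\cos2\psi$ are at most $-c$, so
$$\frac{d}{d\varrho}\operatorname{Re}\phi(w)=\frac{\varrho(\cos2\psi+\varrho\cos\psi)}{|1+w|^2}\le-\frac{c\varrho}{1+\varrho}.$$
For such $w$ we therefore have
$$\operatorname{Re}\phi(w)\le-\frac{c|w|^2}{1+|w|},\qquad|1+w|\ge c .\tag{3.2}$$

**Proposition 3.1.** *There is an absolute $c_1>0$ such that the following holds for $\|x\|_\infty<c_1$. If $F$ is $t^n$, $0\le n\le3$, times at most three factors $g_k$, then $|I[F]|\le C$. If $F$ is $1$, $g_k$ or $g_jg_k$, then $|I[F]|\ge c$, and $I[F]>0$ at $x=0$.*

*Proof.* By eq. (3.2), $\operatorname{Re}\Phi\le-c|t|^2/(1+|t|)$ and $|g_k|\le C$ on the contour. This proves the upper bounds for $\|x\|_\infty<1/4$.

Let $x=0$, and let $p$ be the density of a sum of independent gamma variables with shapes $b_k$ and scales $z_k$. It has mean $r\ge1$ and variance 1. Moreover,
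$$p(y)\propto e^{-y/z_0}\int_{|\xi|^2\le2y}\exp\Big(-\frac12\sum_{k=1}^v\big(z_k^{-1}-z_0^{-1}\big)\xi_k^2\Big)\,d^v\xi .$$
Marginals of log-concave functions are log-concave [14], so $p$ is log-concave. A log-concave density of variance 1 is at least $1/8$ at its mean [15, Lemma 5.5].

For small $y\ge0$ we have $p(r-y)=I[e^{-ty}]$, and the bound on $\Phi$ shows that this has derivative $O(1)$ for $0\le y\le c$. After decreasing $c$, we get $p(r-y)\ge1/16$ on that interval. If $E_1,E_2$ are independent standard exponential variables, then
$$I[g_jg_k]=\mathbb E\,p(r-z_jE_1-z_kE_2)\ge\tfrac1{16}\,\mathbb P(E_1+E_2\le c).$$
The same argument applies to $I[g_k]$ and $I[1]$. By the upper bounds and the Schwarz lemma, each of these integrals changes by at most $C\|x\|_\infty$ when $x$ moves away from zero. ∎

Let $T_k(x)=m_k/z_k=(1+x_k)\langle g_k\rangle$, and let $J=T'(0)$, which is a real matrix.

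**Proposition 3.2.** *The matrix $J$ is invertible, and $\|J^{-1}\|_{\infty\to\infty}\le C$.*

*Proof.* At $x=0$ we have $\partial\Phi/\partial x_j=b_jz_j^2t^2g_j$ and $g_k=1-z_ktg_k$. Hence $J=D+H$, with
$$D=\operatorname{diag}\langle g_k^2\rangle,\qquad H_{kj}=-b_jz_kz_j^2\big(\langle t^3g_kg_j\rangle-\langle tg_k\rangle\langle t^2g_j\rangle\big).$$
By Proposition 3.1, $c\le D_{kk}\le C$ and $\|Hx\|_2\le C\|x\|_\infty$. In view of $J^{-1}=D^{-1}-J^{-1}HD^{-1}$, it suffices to prove
$$\|Jx\|_2\ge c\|x\|_2\quad\text{for real }x.\tag{3.3}$$

Suppose first that $\sum b_kz_kx_k=0$ and $\sum b_kx_k^2=1$. Expectations refer to eq. (2.1) with $a_k=1/z_k$. Moving in the direction $x$ leaves $r$ fixed and changes $a_k$ at the rate $-x_k/z_k$. Thus
$$\sum b_kx_k(Jx)_k=\operatorname{var}f,\qquad f=\sum x_k(Y_k/z_k-b_k).\tag{3.4}$$
We bound this variance by an integration by parts of Stein type. Set
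$$U=\sum z_kY_k,\qquad V=\sum x_kY_k,\qquad W=\sum x_k^2Y_k/z_k,\qquad\mathcal A=\sum Y_k(x_kU-z_kV)\frac{\partial}{\partial Y_k}.$$
The components of the vector field $\mathcal A$ sum to zero, and its flux through the faces of the simplex vanishes. Its divergence with respect to the weight (2.1) is
$$\sum(b_k-Y_k/z_k)(x_kU-z_kV)=-Uf,$$
because $\sum Y_k=\sum b_kz_k$. Therefore, for every polynomial $F$,
$$\mathbb E[\mathcal AF]=\mathbb E[UfF].\tag{3.5}$$
Lagrange's identity gives
$$\mathcal Af=UW-V^2=\sum_{j<k}z_jz_kY_jY_k\Big(\frac{x_j}{z_j}-\frac{x_k}{z_k}\Big)^2 .$$
By eq. (2.4) and Proposition 3.1, $\mathbb E[Y_jY_k]\ge c\,b_jb_kz_jz_k$. Consequently,
$$\mathbb E[\mathcal Af]\ge c\Big[\sum b_kz_k^2\sum b_kx_k^2-\Big(\sum b_kz_kx_k\Big)^2\Big]=c.$$
Writing $S^2=\mathbb E[U^2f^2]$ and taking $F=f-\mathbb Ef$ in eq. (3.5), we obtain $c\le S\sqrt{\operatorname{var}f}$.

To bound $S$, note that $|\mathcal AU|\le2U\sum|x_k|Y_k\le2U\sqrt{UW}$. Eq. (3.5) with $F=Uf$ yields
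$$S^2\le\mathbb E[U^2W]+2S\sqrt{\mathbb E[UW]}.$$
Both expectations are at most $C$, since eq. (2.4) gives $\mathbb E[Y_jY_k]\le Cz_jz_k$ and $\mathbb E[Y_iY_jY_k]\le Cz_iz_jz_k$, repeated indices included. So $S\le C$ and $\operatorname{var}f\ge c$. By eq. (3.4), this proves eq. (3.3) when $\sum b_kz_kx_k=0$.

For general $x$, put $s=\sum b_kz_kx_k$. Differentiating $\sum b_km_k=r$ gives $s=\sum b_kz_k(Jx)_k$, so $|s|\le\|Jx\|_2$. Also $\|Jz\|_2\le C$. Applying the previous case to $x-sz$ completes the proof. ∎

We can now prove the main result of this section.

**Proposition 3.3.** *There is an absolute $\eta_0\in(0,1)$ such that each $h_k$ extends holomorphically, with $c\le|h_k|\le C$, to the union of the polydiscs*
$$|\mu_j-\mu_j^\circ|<\eta_0\,\mu_j^\circ,\qquad j=0,\dots,v,$$
*over all real centres with $0<\mu_j^\circ<\mu_0^\circ$ for $j\ge1$.*

*Proof.* Fix a centre and take $a$ from Proposition 2.1, so that $a_k>a_0$ for $k\ge1$. There is a common shift for which $a_0>0$ and $\sum b_k/a_k=r$. Put $z_k=1/a_k$ and rescale so that $\sum b_kz_k^2=1$. Then $\mu_k^\circ=z_kT_k(0)$.

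The map $T$ is bounded in the sup norm on $\|x\|_\infty<c_1$. Cauchy's estimates give $\|T'(x)-J\|_{\infty\to\infty}\le C\|x\|_\infty$ on half of that ball. By Proposition 3.2, the map
$$x\mapsto x-J^{-1}(T(x)-y)$$
is a contraction of a ball $\|x\|_\infty\le c_2$ into itself whenever $\|y-T(0)\|_\infty<c_3$, with absolute $c_2,c_3$. Its fixed point is holomorphic in $y$ and real for real $y$. Since $T_k(0)\le C$, we may take $y_k=\mu_k/z_k$ throughout the polydisc if $\eta_0$ is small. Eq. (3.1) and Proposition 3.1 give the extension and its bounds.

At real points this extension equals $h_k$, by Proposition 2.1. Two polydiscs that meet have a convex intersection containing an open set of real points, so their extensions agree. ∎

## 4 Complex spectra in high dimension

By a *family* we mean a constant $\mu_0>1$ together with functions $\mu_1(\epsilon),\dots,\mu_v(\epsilon)$ that are holomorphic in a disc centred at zero, real for real $\epsilon$, and equal to 1 at $\epsilon=0$. We need two types. In each, the conditions must hold throughout the disc, and $k$ runs from 1 to $v$.

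- **Type I:** $\mu_k=1+w_k$, with $|w_k|<1$, $\sum w_k=0$ and $\sum|w_k|^2\le0.96\,v$. We set $\omega=\pi/2$.
- **Type II:** $|\arg\mu_k|\le\pi/10$ and $K^{-1}\le|\mu_k|\le K$. We set $\omega=5\pi/8$, and constants may depend on $K$.

Let $u=\frac1{2v}\sum_{k=1}^v\mu_k^2$ and $\psi_0=\arcsin0.96$.

**Proposition 4.1.** *For both types, $c\le|u|\le C$ and $|\arg u|\le\psi_0$. We have $|t+1/\mu_k|\ge c$ on the closed sector $|\arg t|\le\omega$, and*
$$\sum_{k=1}^v\operatorname{Re}\phi(\mu_kt)\le-cv\log(1+|t|^2),\qquad t\in\mathcal C_\omega .\tag{4.1}$$

*Proof.* For type II we have $|\arg\mu_k^2|\le\pi/5$, and $|\arg(\mu_kt)|\le29\pi/40$ on the sector. This gives the first claims, and eq. (4.1) follows from eq. (3.2).

For type I we have $|2u-1|\le0.96$ and $\operatorname{Re}(1/\mu_k)>1/2$, so only eq. (4.1) needs proof. Let $t=iy\ne0$ and write
$$1+iy\mu_k=(1+iy)(1+\xi w_k),\qquad\xi=\frac{iy}{1+iy}.$$
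The numbers $s_k=\operatorname{Re}(\xi w_k)/|\xi|$ lie in $[-1,1]$ and sum to zero. With $s_k^\pm$ their positive and negative parts, concavity gives
$$\log|1+\xi w_k|\ge\log(1+|\xi|s_k)\ge s_k^+\log(1+|\xi|)+s_k^-\log(1-|\xi|).$$
Now $\sum s_k^+=\sum s_k^-\le\frac12\sum|w_k|$ and $1-|\xi|^2=(1+y^2)^{-1}$. Hence
$$-\sum\operatorname{Re}\phi(iy\mu_k)=\sum\log|1+iy\mu_k|\ge\frac12\Big(v-\sum|w_k|\Big)\log(1+y^2).$$
Finally, $\sum|w_k|\le\sqrt{0.96}\,v$. ∎

We also need the function $M(x)=x+\mathsf n(x)/\mathsf N(x)$, where $\mathsf n$ and $\mathsf N$ are the standard normal density and distribution function. App. A shows that its inverse continues holomorphically to the sector $|\arg y|\le\psi_0/2$.

**Proposition 4.2.** *There are $v_0$ and $C$ such that, for every family of type I or II with $v\ge v_0$, the functions $h_k(\mu_0,\mu_1(\epsilon),\dots,\mu_v(\epsilon))$ extend holomorphically to the whole disc and satisfy $|h_k-1|\le C/\sqrt v$.*

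*Proof.* Otherwise there is a sequence of families of one type, with $v\to\infty$, whose $j$-th member has no extension satisfying $|h_k-1|\le j/\sqrt v$. Passing to a subsequence, we assume that $L=\mu_0/\sqrt v$ has a limit in $[0,\infty]$. We shall construct extensions with $h_k=1+O(v^{-1/2})$, which is a contradiction. Constants may depend on the sequence. All estimates are uniform in $\epsilon$, $k$ and the auxiliary parameters.

*Step 1: the integrand.* Put $r=\mu_0+\frac12\sum_{k\ge1}\mu_k$ and
$$a_0=\frac\beta{\sqrt v},\qquad a_k=\frac1{\mu_k}+\eta_k\quad(k\ge1),\qquad\|\eta\|_\infty<v^{-3/4},\qquad t=\frac s{\sqrt v}.$$
The integrand of eq. (2.2) is a nonzero constant times
$$\frac{e^{Ls+\Psi(s)}}{\beta+s},\qquad\Psi(s)=\frac12\sum_{k=1}^v\phi\big(\mu_k(t+\eta_k)\big).$$
Taylor's formula gives $\Psi(s)-us^2/2\to0$ locally uniformly. Within a small fixed distance of the sector $|\arg t|\le\omega$, Proposition 4.1 gives
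$$\Big|\frac d{dt}\phi(\mu_kt)\Big|=\Big|\frac{\mu_kt}{t+1/\mu_k}\Big|=\Big|\mu_k-\frac1{t+1/\mu_k}\Big|\le C\min\{1,|t|\}.$$
Let $s\in\mathcal C_\omega$, let $s'$ be at bounded distance from $s$, and put $\Lambda=\log(1+|s|^2/v)$. The last bound and eq. (4.1) imply
$$\operatorname{Re}\Psi(s')\le-cv\Lambda+C\sqrt{v\Lambda}+C\le C'-\tfrac12cv\Lambda .$$
Thus, within any fixed distance of $\mathcal C_\omega$ and for large $v$,
$$|e^{\Psi(s)}|\le C(1+|s|)^{-5},\qquad|\Psi'(s)|\le C(1+|s|).\tag{4.2}$$
Also $\operatorname{Re}(us^2)\le-c|s|^2$ on $\mathcal C_\omega$ and between it and the imaginary axis. Gaussian integrals may therefore be evaluated on vertical lines.

*Step 2: the parameter $\beta$.* We let $\beta$ depend on a variable $\xi$, with $|\xi|<2$, in a way determined by the limit of $L$. In each case we show that $Z\ne0$ and that
$$\langle F\rangle=O(1)\tag{4.3}$$
whenever $F$ is holomorphic and $O((1+|s|)^2)$ within a suitable fixed distance of $\mathcal C_\omega$. We also estimate $m_0=\sqrt v\,\langle(\beta+s)^{-1}\rangle$.

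(a) If $L\to0$, take $\beta=(1+\xi/8)/L$. On $\mathcal C_\omega$, both $e^{Ls}$ and $g_0=\beta/(\beta+s)$ are bounded and tend to 1 locally uniformly. By eq. (4.2),
$$\frac1{2\pi i}\int e^{Ls+\Psi}g_0\,ds=(2\pi u)^{-1/2}+o(1).$$
This proves eq. (4.3). Similarly $a_0m_0=\langle g_0\rangle=1+o(1)$, so
$$\mu_0/m_0-1=\xi/8+o(1).\tag{4.4}$$

(b) If $L\to\infty$, take $\beta=\xi/2$. Move the contour from $\mathcal C_\omega+2$ to $\mathcal C_\omega-2$. The residue is $e^{-L\beta+\Psi(-\beta)}F(-\beta)$, and the remaining integral is $O(e^{-2L})$. Since $|\beta|<1$, we get $\langle F\rangle=F(-\beta)+o(1)$. Integration by parts gives $\langle(\beta+s)^{-1}\rangle=L+\langle\Psi'\rangle$, whence
$$(m_0-\mu_0)/\sqrt v=-u\xi/2+o(1).\tag{4.5}$$

(c) If $L$ has a finite positive limit, then $y=L/\sqrt u$ stays in a compact subset of the sector of Proposition A.1. Define $\beta$ by
$$x:=\frac{L-u\beta}{\sqrt u}=M^{-1}(y)+d\,\xi .$$
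By compactness, we can fix $d>0$ so small that $|\mathsf N(x)|\ge c$ and $|M(x)-y|\ge c|\xi|$. Since $\beta$ is bounded, we can use a fixed right translate of $\mathcal C_\omega$. On it, replacing $\Psi$ by $us^2/2$ changes the integrals by $o(1)$. Now
$$\frac1{2\pi i}\int\frac{e^{Ls+us^2/2}}{\beta+s}\,ds=e^{-L\beta+u\beta^2/2}\,\mathsf N(x)$$
is bounded away from zero, which proves eq. (4.3). Its logarithmic derivative in $\beta$ is $-\sqrt u\,M(x)$, so
$$(m_0-\mu_0)/\sqrt v=\sqrt u\,\big(M(x)-y\big)+o(1).\tag{4.6}$$

*Step 3: solving the equations.* For $k\ge1$ we have $|a_k|\ge c$ and
$$a_km_k=1-\frac1{a_k}\Big(\langle t\rangle-\Big\langle\frac{t^2}{a_k+t}\Big\rangle\Big).$$
By eq. (4.3), the two averages are $O(v^{-1/2})$ and $O(v^{-1})$. Therefore
$$E_k:=1/m_k-a_k-\langle t\rangle=O(v^{-1}).$$
The map $\eta\mapsto-E$ is holomorphic and sends the polydisc of radius $v^{-3/4}$ into one of radius $C/v$. By Cauchy's estimate, it is a contraction on the polydisc of half the radius when $v$ is large. Its fixed point is holomorphic in $(\epsilon,\xi)$, and at that point
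$$1/m_k=1/\mu_k+\langle t\rangle,\qquad k\ge1 .\tag{4.7}$$
Insert this fixed point in eq. (4.4), (4.5) or (4.6). By Rouché's theorem, $m_0=\mu_0$ has exactly one root in $|\xi|<1$. The root is simple, hence holomorphic in $\epsilon$.

At this root, the identity $\sum b_km_k=r$ and eq. (4.7) give
$$0=\sum_{k\ge1}(\mu_k-m_k)=\langle t\rangle\sum_{k\ge1}\mu_km_k=\langle t\rangle\big(2vu+O(\sqrt v)\big).$$
So $\langle t\rangle=0$, and $m_k=\mu_k$ for every $k$. For real $\epsilon$, uniqueness makes $\xi$ and $\eta$ real. By Proposition 2.1, $m_{0k}/(m_0m_k)$ is then the required extension of $h_k$.

*Step 4: the bound.* In case (a), use $h_k=\langle g_0g_k\rangle/(\langle g_0\rangle\langle g_k\rangle)$, where $g_k=a_k/(a_k+t)=1+O(|s|/\sqrt v)$. In cases (b) and (c), eq. (2.3) gives
$$h_k=\frac{1/\mu_k-1/\mu_0}{1/\mu_k+\eta_k-a_0},$$
where $|1/\mu_k|\ge c$, while $1/\mu_0$, $\eta_k$ and $a_0$ are $O(v^{-1/2})$. In all cases $h_k=1+O(v^{-1/2})$. ∎

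## 5 The perturbative expansion at all orders

Take $v_0$ from Proposition 4.2 for type I, and put $c_0=\eta_0/(2\sqrt{v_0})$. We define
$$\hat R=\min\Big\{R_*,\ c(v)\,\frac{\bar\mu}\sigma\Big\},\qquad c(v)=\begin{cases}\sqrt{0.96},&v\ge v_0,\\ c_0,&v<v_0.\end{cases}$$

**Theorem 5.1.** *Consider the linear splitting (1.3), with $0<\bar\mu<\mu_0$ and $\Delta>0$.*

*i) We have $c(v)R_*\le\hat R\le R\le R_*$. In particular, $R=R_*$ if $v\ge v_0$ and $\sigma^2\le0.96\,\Delta^2$. In any dimension, $R=R_*$ if $\mu_0\le(1+c(v))\bar\mu$.*

*ii) For all $k$ and $n\ge1$,*
$$\Big|\lambda_k^{(n)}-\frac{\mu_0^2\,\delta_k^n}{(\mu_0-\bar\mu)^{n+1}}\Big|\le\frac{C\,(n+1)\,\tilde\lambda}{\sqrt v\ \hat R^{\,n}} .$$

*iii) If $\hat R>1$, then $\mu\in\mathcal D$, and $\lambda=\tau_\rho^{-1}\cdot\mu$ satisfies*
$$\Big|\lambda_k-\sum_{j=0}^n\lambda_k^{(j)}\Big|\le\frac{C\,(n+2)\,\tilde\lambda}{(1-1/\hat R)^2\,\hat R^{\,n+1}} .$$

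*Proof.* By homogeneity we take $\bar\mu=1$. Let $|\epsilon|<\hat R$. If $v\ge v_0$, the path is a family of type I. If $v<v_0$, then $|\epsilon\delta_k|\le\sqrt{v_0}\,\sigma|\epsilon|<\eta_0$, and Proposition 3.3 applies with centre $(\mu_0,1,\dots,1)$. In both cases $h_k$ is holomorphic along the path, and $|h_k-1|\le C/\sqrt v$ with an absolute $C$.

By eq. (2.5), $\lambda_k(\epsilon)=\ell_k(\epsilon)h_k$, where
$$\ell_k(\epsilon)=\frac{\mu_0\,\mu_k(\epsilon)}{\mu_0-\mu_k(\epsilon)}=\frac{\mu_0^2}{\mu_0-\bar\mu-\epsilon\delta_k}-\mu_0 .$$
This function is holomorphic for $|\epsilon|<R_*$. Hence $R\ge\hat R$, and i) follows from Proposition 2.2 and $\sigma\le\Delta$.

Proposition 3.3 gives $\ell_k(0)\le C\tilde\lambda$, so $|\ell_k(\epsilon)|\le C\tilde\lambda/(1-|\epsilon|/\hat R)$. Cauchy's estimate for $\ell_k(h_k-1)$ on the circle $|\epsilon|=n\hat R/(n+1)$ proves ii). The same estimate for $\ell_kh_k$ gives $|\lambda_k^{(n)}|\le C(n+1)\tilde\lambda\hat R^{-n}$. If $\hat R>1$, the path lies in $\mathcal D$ for $0\le\epsilon\le1$, and summing the tail proves iii). ∎

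The condition $R_*>1$ says that both $\mu$ and its mirror image, with components $2\bar\mu-\mu_k$, belong to $\mathcal D$. If either lies outside the closure of $\mathcal D$, the series diverges at $\epsilon=1$, in any dimension.

As an illustration, take the test spectrum $\lambda=(0.1,0.3,0.8,2.2)$ of ref. [5]. As $\rho\to\infty$ we have $\mu\to\lambda$, so $R_*\to0.85/1.35<1$. As $\rho\to0$, the vector $Y/r$ tends to a Dirichlet vector, so $m_{0j}/m_{0k}\to1$. Put $\theta_k=1/\lambda_k$, with average $\bar\theta$. Eq. (2.3) then gives
$$\frac{\mu_0-\bar\mu}\Delta\to\frac{\bar\theta}{\max_k|\theta_k-\bar\theta|}=0.602\ldots$$
The series for this spectrum thus diverges for all sufficiently large and all sufficiently small $\rho$, although its first terms may still be useful. In the second limit $\mu_{\max}/\mu_{\min}\to1$, so a small ratio does not ensure convergence.

## 6 A splitting that converges on the whole domain

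Ref. [5] points out that the splitting can be chosen freely, and its recursion applies to any choice. We use this freedom to build a conformal map into the path, a standard device for summing series.

Let $\mu\in\mathcal D$ be non-degenerate. Put
$$\nu_k=\frac{\mu_k}{\mu_0-\mu_k},\qquad\kappa=\frac{\nu_{\max}}{\nu_{\min}},\qquad\tilde\nu=\sqrt{\nu_{\max}\nu_{\min}} .$$
Since $\lambda_k=\mu_0\nu_kh_k$, Proposition 3.3 shows that $\kappa$ is within an absolute factor of $\lambda_{\max}/\lambda_{\min}$. For $\gamma>0$ we define
$$q_k=\tanh\frac{\log(\nu_k/\tilde\nu)}{2\gamma},\qquad\nu_k(\epsilon)=\tilde\nu\Big(\frac{1+q_k\epsilon}{1-q_k\epsilon}\Big)^\gamma,\qquad p_k(\epsilon)=\frac{\nu_k(\epsilon)}{1+\nu_k(\epsilon)},$$
and
$$\mu_k(\epsilon)=\frac{\rho\,p_k(\epsilon)}{2+\sum_{j=1}^vp_j(\epsilon)} .\tag{6.1}$$
The path is degenerate at $\epsilon=0$. Since $p_k(1)=\mu_k/\mu_0$, it reaches $\mu$ at $\epsilon=1$. We set
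$$q=\max_k|q_k|=\frac{\kappa^{1/(2\gamma)}-1}{\kappa^{1/(2\gamma)}+1}<1,\qquad\gamma_0=\min\Big\{\frac15,\frac{2\eta_0}\pi\Big\}.$$

**Theorem 6.1.** *Let $0<\gamma\le\gamma_0$. For all $v$, $\rho$ and non-degenerate $\mu\in\mathcal D$, the expansion along eq. (6.1) satisfies*
$$\Big|\lambda_k-\sum_{j=0}^n\lambda_k^{(j)}\Big|\le C\kappa\,\frac{q^{n+1}}{1-q}\,\lambda_k,\qquad n\ge0,\quad k=1,\dots,v.$$
*For $\gamma=1/5$ and any $q'\in(q,1)$, the same bound holds with $q'$ in place of $q$, provided $v$ exceeds a threshold depending only on $q/q'$.*

*Proof.* For $|\epsilon|<1/q$ we have $|\arg p_k(\epsilon)|\le|\arg\nu_k(\epsilon)|<\gamma\pi/2$. Put $p_k^\circ=|\nu_k(\epsilon)|/(1+|\nu_k(\epsilon)|)\in(0,1)$. Then
$$\Big|\frac{p_k(\epsilon)}{p_k^\circ}-1\Big|=\frac{\big|e^{i\arg\nu_k(\epsilon)}-1\big|}{|1+\nu_k(\epsilon)|}<\eta_0 .$$
By Proposition 3.3 and homogeneity,
$$\lambda_k(\epsilon)=\frac{\rho\,\nu_k(\epsilon)}{2+\sum_jp_j(\epsilon)}\ h_k\big(1,p_1(\epsilon),\dots,p_v(\epsilon)\big)$$
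is holomorphic in this disc, with $|h_k|\le C$.

Let $\psi=\arg\epsilon$ and $\Lambda=\sqrt\kappa\,(2/|\sin\psi|)^\gamma$. Since $|\sin\psi|\le|1\pm q_k\epsilon|\le2$, the ratio $|\nu_k(\epsilon)|/\nu_k$ lies between $1/\Lambda$ and $\Lambda$. Consequently $\operatorname{Re}p_j(\epsilon)\ge c\,p_j(1)/\Lambda$, and
$$|\lambda_k(\epsilon)|\le C\Lambda^2\mu_0\nu_k\le C'\Lambda^2\lambda_k .$$
The average of $\Lambda^2$ over $\psi$ is at most $C\kappa$, because $2\gamma\le2/5$. Cauchy's formula on circles of radius tending to $1/q$ gives $|\lambda_k^{(n)}|\le C\kappa q^n\lambda_k$. Summing the tail proves the first claim.

For $\gamma=1/5$, the vector $(1,p_1(\epsilon),\dots,p_v(\epsilon))/p_1(0)$ is a family of type II on $|\epsilon|<1/q'$, with $K$ depending only on $q/q'$. Proposition 4.2 gives $|h_k|\le2$ for large $v$, and the same estimates apply on this disc. ∎

The value of $\gamma_0$ is not needed to obtain a convergent scheme. If at order $n$ we take $\gamma=(\log n)^{-1/2}$, then for bounded $\kappa$ the theorem gives relative error at most $\exp(-n^{1-o(1)})$, uniformly in $v$ and $\rho$.

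## 7 Conclusions

We have extended the fourth-order reconstruction of ref. [5] to an expansion controlled at all orders. For the linear splitting, the radius of convergence never exceeds the value $R_*$ at which the real path leaves the domain. In high dimension it equals $R_*$, except possibly for spectra close to two equally populated levels. The splitting (6.1) uses the same recursion and converges on the whole domain.

It remains to find useful numerical values of $v_0$, $c_0$ and $\gamma_0$, and the best constant in place of $0.96$.

## Appendix A. Inversion of the truncated normal mean in a sector

Pinelis [16] gives complex bounds on the inverse Mills ratio. Here we need information on the critical values of $M$. Recall that $\sin\psi_0=0.96$, so that $\cos\psi_0=0.28$ and $\psi_0<1.29$.

**Proposition A.1.** *The real inverse of $M$ continues holomorphically to the sector $\mathcal S=\{y\ne0:\ |\arg y|\le\psi_0/2\}$. Neither $\mathsf N$ nor $M'$ vanishes at $M^{-1}(y)$ for $y\in\mathcal S$.*

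*Proof.* For real $x$, $M(x)$ and $M'(x)$ are the mean and variance of $\mathcal N(x,1)$ conditioned to be positive. Thus $M$ maps $\mathbb R$ increasingly onto $(0,\infty)$. In the complex plane, $M'=1+xM-M^2$.

If $M(x)=y\ne0$ and $M'(x)=0$, then $x=y-1/y$ and $\mathsf N(x)=y\,\mathsf n(x)$. The function $\mathsf N(y-1/y)-y\,\mathsf n(y-1/y)$ has derivative $y^2\mathsf n(y-1/y)$, and its limits at $0^+$ and $+\infty$ are 0 and 1. In the variable $S=y^2$ it therefore equals
$$Q(S)=A\int_0^Ss^{1/2}e^{-(s+1/s)/2}\,ds,\qquad A=\frac e{2\sqrt{2\pi}}<0.543 .$$
We show that $Q(\varrho e^{i\psi})\ne0$ for $|\psi|\le\psi_0$. By symmetry and positivity on the real axis, we may assume $\psi>0$. Put $\xi=(\varrho-1/\varrho)/2$.

*i) $\varrho\le2$.* Integrating along the ray, $Q$ is a nonzero multiple of $\int_{-\infty}^\xi k(\xi')e^{-i\xi'\sin\psi}d\xi'$, where
$$k(\xi)=\frac{\varrho^{5/2}}{1+\varrho^2}\,e^{-(\varrho+1/\varrho)(\cos\psi)/2}.$$
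This amplitude is increasing, since
$$\frac{d\log k}{d\log\varrho}=\frac52-\frac{2\varrho^2}{1+\varrho^2}-\xi\cos\psi\ge\frac52-\frac85-\frac34>0 .$$
Integration by parts, as in the Eneström–Kakeya argument, turns the integral into a nonzero multiple of
$$\int_{-\infty}^\xi k'(\xi')\big(1-e^{i(\xi-\xi')\sin\psi}\big)\,d\xi',$$
which has positive real part.

*ii) $2\le\varrho\le10$.* Here $3/4\le\xi<5$. Integrating along the circular arc gives
$$Q(\varrho e^{i\psi})=Q(\varrho)+i\int_0^\psi B(\varphi)e^{i\chi(\varphi)}d\varphi,\qquad B>0,\qquad\chi=\tfrac32\varphi-\xi\sin\varphi .$$
If $\xi\le3$, then
$$-1.03<\tfrac\pi2-\tfrac{3\sqrt3}2\le\chi\le\tfrac32\psi_0-0.72<1.22,$$
so $\operatorname{Im}Q>0$. If $3\le\xi<5$, then
$$-2.88<\tfrac32\arccos0.3-5\sqrt{0.91}\le\chi\le0,$$
so $\operatorname{Re}Q\ge Q(\varrho)>0$.

*iii) $\varrho\ge10$.* Integrating horizontally to infinity and using Jensen's inequality,
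$$|1-Q|\le Ae^{-0.14\varrho}\int_0^\infty\sqrt{\varrho+t}\;e^{-t/2}dt\le2A\sqrt{\varrho+2}\;e^{-0.14\varrho}<0.93 .$$

Thus $M$ has no critical value in $\mathcal S$. Now continue a local inverse along a smooth compact path in $\mathcal S$. It satisfies $dx/dy=(1+xy-y^2)^{-1}$, which is bounded when $|x|$ is large, so $x$ stays bounded. At any limit point of $x$, the value of $M$ lies in $\mathcal S$. Hence $M$ is regular and locally invertible there, and the continuation proceeds. Since $\mathcal S$ is simply connected, the result is single valued. Finally, the zeros of $\mathsf N$ are poles of $M$, so they are not attained. ∎

## Appendix B. Spectra with two equally populated levels

**Proposition B.1.** *Let $v$ be even, let half of the $\delta_k$ equal $\Delta$ and the others $-\Delta$, and let $\mu_0\ge2\bar\mu$. Then $R<R_*$.*

*Proof.* Rescale $\mu$ and $\epsilon$ so that the two levels are $1\pm\epsilon$ and $R_*=1$. Put $a_0=0$, and let $a_k$ equal $\theta$ on the lower level and $\vartheta$ on the upper one. With $b=v/4$, define
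$$G(y)=\int_0^ye^{-\vartheta x}x^{b-1}dx,\qquad I_j=\int_0^re^{-\theta y}y^{b+j-1}G(r-y)\,dy,\quad j=0,1.$$
Then $Z$ is a constant multiple of $I_0$, and the moments of the two levels are $m_-=I_1/(bI_0)$ and $m_+=-b^{-1}\partial_\vartheta\log I_0$. Since $2b<r$, the equation $-\partial_\vartheta\log G(r)=2b$ has a simple real root $\vartheta_*$. We keep $\vartheta$ in a small complex disc around it.

For $A>0$ and sufficiently large $T$, consider
$$\Omega=\{\theta:\ |\theta|>T,\ -\pi/8<\arg\theta<\pi/2,\ |\theta e^{-r\theta}|<A\}.$$
This set is connected, because any point can be moved to the right and then to the real axis. Also $\operatorname{Re}\theta\to\infty$ as $\theta\to\infty$ in $\Omega$.

Deform $[0,r]$ into two rays leaving its endpoints in the direction $e^{-i\pi/4}$. Watson's lemma gives, in $\Omega$,
$$I_j=\frac{\Gamma(b+j)}{\theta^{b+j}}\Big[G(r)-\frac{(b+j)G'(r)}\theta+O(\theta^{-2})\Big]+\frac{e^{-r\theta}}{\theta^{b+1}}\big[B_j+O(\theta^{-1})\big],$$
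where $B_j\ne0$ because $G(y)\sim y^b/b$ at zero. In particular, $m_-\to0$ and $m_+\to-b^{-1}\partial_\vartheta\log G(r)$. By Rouché's theorem, $m_++m_-=2$ has a unique holomorphic solution $\vartheta(\theta)$ in the disc. It tends to $\vartheta_*$ and is real for real $\theta$. Along this solution,
$$w(\theta):=1/m_-=\theta+g+B\,\theta e^{-r\theta}+o(1),$$
with constants $g$ and $B\ne0$ that do not depend on $A$.

Choose $A>1/(r|B|)$ and put $r\theta_n=2\pi in+\log(2\pi inB)$. Then $rB\theta_ne^{-r\theta_n}\to1$, and uniformly for small $\zeta$,
$$w(\theta_n+\zeta)-\theta_n\to g+\zeta+e^{-r\zeta}/r .$$
The limit has a critical point at $\zeta=0$. By Hurwitz's theorem, $w'$ has zeros in $\Omega$.

For large $T$ we have $\operatorname{Re}w>1/2$ on $\Omega$, so $\epsilon=1-1/w(\theta)$ lies in the unit disc. Suppose that $R=1$, and let $\lambda_-(\epsilon)$ be the reconstructed lower level. By Proposition 2.1,
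$$\theta\,\lambda_-\big(1-1/w(\theta)\big)=1$$
for real $\theta\in\Omega$, hence throughout $\Omega$. This makes $w$ injective, which contradicts the existence of critical points. ∎
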